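\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title[Drift estimation without a noise model]{Estimating the drift of a periodically forced mean reverting process without a model for the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the scalar equation $dX_t=(L(t)+b(X_t))dt+dZ_t$, where $L$ has a known period, $b$ is smooth and strictly mean reverting, and $Z$ is a continuous integrable process with stationary increments and unknown law. For every such noise, one jump of an otherwise regular $L$ identifies $b'$ on the support of the state at the jump. If the true noise is fractional Brownian motion with $H>1/2$ and $L$ is nonconstant, then $L$ and $b$ are identified up to constants, against all competing noises, exactly when $b$ is not affine. For nondegenerate linear parametric families in these two settings we construct an estimator which does not use the law of $Z$. It has rate $\sqrt T$ for every ergodic noise and almost every period. For fractional noise it is asymptotically normal at this rate for every period. We also give a nonparametric estimator when $L$ is known and jumps, and $b$ is affine outside a known interval.
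\end{abstract}
\maketitle

{\bf key words:} periodic mean function, long range dependence, unknown noise, identification, minimum distance estimator

\section{Introduction}

A standard model for mean reverting data with seasonality and long memory is
$$ dX_t=\Big(\sum_{i=1}^p\mu_i\varphi_i(t)-\alpha X_t\Big)dt+\sigma dB^H_t, $$
with periodic functions $\varphi_i$ and a fractional Brownian motion $B^H$. For $1/2<H<3/4$, Dehling, Franke and Woerner \cite{DFW} obtained the rate $T^{1-H}$ for least squares estimation from a path on $[0,T]$. In \cite{BEV} consistency was extended to $1/2<H<1$ and the limiting covariance was revised.

The basic difficulty is that the state is correlated with the coming increments of the noise. Following \cite{HN}, this correlation is removed by reading $\int X\,dX$ as a divergence integral. The correction depends on the law of the noise and on the unknown drift, so it cannot be evaluated from the path. The same device is used for nonlinear drifts in \cite{HNZ,MR} and for Rosenblatt noise in \cite{ST}. The estimators of \cite{Ma,PTV} are computable, but they also rest on a specified noise.

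We show that the periodic mean can replace the noise model. Consider
\begin{equation}\label{sde}
dX_t=(L(t)+b(X_t))dt+dZ_t .
\end{equation}
A \emph{noise} is any continuous process $(Z_t)_{t\in\R}$ with $Z_0=0$, stationary increments and $\E\sup_{[0,1]}|Z|<\infty$. We call it \emph{fractional} if $Z=\sigma B^H$ with $\sigma>0$ and $1/2<H<1$. The function $L$ is bounded and measurable with known period $\nu$. The drift $b$ belongs to
$$ \mathcal B=\{b\in C^3(\R):\ \sup b'<0,\ \|b\|<\infty\},\qquad \|b\|:=\max_{1\le k\le3}\|b^{(k)}\|_\infty . $$
We observe the periodically stationary solution on $[0,T]$, where $T=n\nu$. Additive constants can be moved between $L$, $b$ and the slope of $Z$, so $L$ and $b$ can only be found up to constants.

If $L$ is constant, nothing can be learnt about $b$. Indeed, $X$ is then stationary, and for every $\tilde b\in\mathcal B$ it solves (\ref{sde}) with drift $\tilde b$ and the noise $Z+\int_0^\cdot(b-\tilde b)(X_s)ds$. If $L$ varies, a wrong drift may leave a seasonal pattern in the residuals. We prove that it must do so in two situations.

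The first concerns the class $\mathcal L$ of right continuous $\nu$-periodic functions whose distributional derivative is a continuous function $L'$ plus finitely many point masses per period. Seasonal indicator functions belong to $\mathcal L$. If $L\in\mathcal L$ jumps at $0$, an explicit formula recovers $b'$ on the support of $X_0$, whatever the noise (Theorem \ref{jump}). In the second situation the true noise is fractional, although this is not known to the statistician, and $L$ is any nonconstant function. Here $L$ and $b$ are identified unless $b$ is affine (Theorem \ref{frac}). Thus the Ornstein Uhlenbeck drift is the only exception.

In both situations we estimate a nondegenerate linear parameter without stochastic integrals. The rate is $\sqrt T$ for every ergodic noise and almost every period, with no mixing rate assumed. For fractional noise it is $\sqrt T$ for every period (Theorem \ref{normal}). Theorem \ref{nonpar} treats nonparametric estimation for a known $L$ with a jump and drifts which are affine outside a known interval. We know of no earlier identification result for a nonlinear drift under an arbitrary stationary noise. Whether a smooth $L$ suffices for \emph{every} true noise is left open.

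Several ideas have antecedents elsewhere. Choosing a parameter so that the residuals are independent of an exogenous variable, here the season, goes back to \cite{Man}; see also \cite{BW}. Nonstationarity identifies nonlinear mixtures in \cite{HM}, and Theorem \ref{jump} is in the spirit of regression kink designs \cite{CLPW}. That contrasts escape the slow rates of long memory was shown for linear models in \cite{KBH}.

Section 2 collects facts on the equation and Section 3 proves identification. Sections 4 and 5 treat the parametric estimator, and Section 6 the nonparametric one. Whenever the period is fixed we write the proofs for $\nu=1$.

\section{Some preliminary facts on the equation}

Fix $0<a\le R$ such that the drifts under consideration satisfy $b'\le-a$ and $\|b\|\le R$. Put $\tau_uz=z_{u+\cdot}-z_u$, and let $\F_t$ be generated by the increments of $Z$ before $t$. By the ergodic theorem a noise grows at most linearly. For $\chi$ of compact support and bounded variation we write $Z(\chi)=\int\chi\,dZ:=-\int Z\,d\chi$.

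\begin{proposition}\label{sol}
For a continuous path $z$ of polynomial growth, the equation $dx=(L+b(x))dt+dz$ has a unique solution $x=\Phi(L,b,z)$ of polynomial growth on $\R$. The values of $x$ before $t$ and the increments of $z$ before $t$ determine each other. Moreover $\Phi(L,b,z)_{u+t}=\Phi(L(u+\cdot),b,\tau_uz)_t$. For a second such path $\xi$,
\begin{equation}\label{lip}
\begin{split}
\Phi(L,b,z+\xi)_t-\Phi(L,b,z)_t&=\int_{-\infty}^te^{-\int_s^tA}d\xi_s\\
&=\int_{-\infty}^tA_se^{-\int_s^tA}(\xi_t-\xi_s)ds
\end{split}
\end{equation}
with a function $A$ taking values in $[a,R]$.
\end{proposition}
\begin{proof}
The function $y_t=\int_{-\infty}^te^{s-t}(z_t-z_s)ds$ solves $dy=-y\,dt+dz$. So $v=x-y$ has to solve $\dot v=L+y+b(y+v)$. Solutions of this equation approach each other at rate $e^{-at}$. This gives uniqueness, and the solutions with $v_{-N}=0$ converge as $N\to\infty$ to a solution with
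$|v_t|\le C\int_{-\infty}^te^{-a(t-s)}(1+|y_s|)ds$.
The construction uses only past increments, and these can be read off the equation. The shift relation follows from uniqueness. The difference $\delta$ in (\ref{lip}) solves $d\delta=-A\delta\,dt+d\xi$, where $-A$ is a difference quotient of $b$.
\end{proof}

We take $X=\Phi(L,b,Z)$ and put $h(t)=\E X_t$. The bound above gives $\E\sup_{[0,1]}|X|<\infty$. For fractional noise it shows that $X$ is bounded and $H$-H\"older in $L^2$, and that its $1/2$-H\"older seminorm on a bounded interval is integrable.

Our main tool is the solution driven by the same noise with the season shifted, $X^u=\Phi(L(u+\cdot),b,Z)$. Since $\tau_uZ$ has the law of $Z$,
\begin{equation}\label{key}
(\tau_uZ,X_{u+\cdot})\stackrel{\mathcal D}{=}(Z,X^u).
\end{equation}
The noise cancels in $X^u-X$. For a drift $c$ and a continuous path $x$ let $D^u(c,x)$ be the bounded solution of
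\begin{equation}\label{ode}
\dot D_t=L(t+u)-L(t)+c(x_t+D_t)-c(x_t).
\end{equation}
Then $X^u=X+D^u(b,X)$. By the same contraction argument $D^u$ exists, is unique, is bounded by $2\|L\|_\infty/a$ and is continuous in $(t,u)$. It also satisfies
\begin{equation}\label{forget}
|D^u_t(c,x)-D^u_t(c,\tilde x)|\le C\int_{-\infty}^te^{-a(t-s)}(1\wedge|x_s-\tilde x_s|)ds .
\end{equation}

We need an expansion in $u$. For $0<\eps\le1$ put
$$ \omega_x(\eps)=\eps+\sum_{j\ge0}e^{-aj/2}\Big(1\wedge\sup_{\substack{r,s\in[-j-2,-j]\\|r-s|\le\eps}}|x_r-x_s|\Big). $$
This is bounded uniformly in $x$ and tends to zero with $\eps$. A quantity $Q(c)$ is called $O^*(\delta)$ if $|Q(c)|\le C\delta$ and $|Q(c)-Q(\tilde c)|\le C\delta\|c-\tilde c\|$, where $C$ depends only on $a,R,L$. Note that $O^*(\delta)O^*(\delta')=O^*(\delta\delta')$.

\begin{proposition}\label{expand}
Let $L\in\mathcal L$ and $\Delta=L(0)-L(0-)$. There are quantities $y_t,q_1,q_2=O^*(1)$, not depending on $u$, such that for small $|u|$ and all $t,x$
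\begin{align}
D^u_t&=uy_t+\int_0^u(L(t+v)-L(t))dv+O^*(u^2),\label{first}\\
D^u_0&=\Delta u_++\rho(u)+q_1u+q_2u^2+\tfrac12\Delta c'(x_0)u_+^2+O^*(u^2\omega_x(|u|)),\label{second}
\end{align}
where $u_+=\max(u,0)$ and $\rho(u)=\int_0^u\int_0^vL'(s)\,ds\,dv$.
\end{proposition}
\begin{proof}
Since $\int_0^1|L(t+u)-L(t)|dt\le C|u|$, we have $|D^u|\le C|u|$. Replacing $c$ by $\tilde c$ changes the right side of (\ref{ode}) by at most $C|u|\|c-\tilde c\|$. Hence $D^u=O^*(|u|)$, and by Taylor's formula
$$ N_s:=c(x_s+D_s^u)-c(x_s)-c'(x_s)D_s^u=\tfrac12c''(x_s)(D_s^u)^2+O^*(|u|^3). $$
Let $J(t,s)=\exp\int_s^tc'(x_r)dr$, which is $O^*(e^{-a(t-s)/2})$ for $s\le t+1$. Variation of constants and Fubini's theorem give
\begin{gather*}
D^u_t=\int_0^uy_t(v)dv+\int_{-\infty}^tJ(t,s)N_sds,\\
y_t(v):=\int_{(-\infty,t+v]}J(t,s-v)\,dL(s).
\end{gather*}
With $y_t=y_t(0)$ we have $y_t(v)=y_t+L(t+v)-L(t)+O^*(|v|)$, which proves (\ref{first}).

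The middle term of (\ref{first}) is $O(|u|)$, and its $L^1$ norm in $t$ over a period is $O(u^2)$. Therefore
$$ \int_{-\infty}^0J(0,s)N_sds=\frac{u^2}2\int_{-\infty}^0J(0,s)c''(x_s)y_s^2ds+O^*(|u|^3). $$
It remains to expand $y_0(v)$. We may take $x_s=x_0$ for $s>0$. With $\kappa=J(0,\cdot)$ and small $|v|$,
$$ y_0(v)=\int_{(-\infty,0)}\kappa(s-v)dL(s)+\Delta\kappa(-v)1_{v\ge0}+\int_0^v\kappa(s-v)L'(s)ds . $$
As $\kappa'(s)=-c'(x_s)\kappa(s)$, the first term is an affine function of $v$ up to $O^*(|v|\omega_x(|v|))$. The second is $\Delta(1+c'(x_0)v)1_{v\ge0}$ up to the same error. The third is $\int_0^vL'+O^*(v^2)$. Integration over $v$ yields (\ref{second}).
\end{proof}

Finally we show that comparing two seasons removes the long memory of fractional noise. Let $Z^N$ be the linear interpolation of $Z$ on $N^{-1}\mathbb Z\cap[-N,N]$, extended by constants.

\begin{proposition}\label{contrast}
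Let $Z$ be fractional and let $F$ be a bounded complex functional with $F(Z^N)\to F(Z)$ almost surely. Suppose that for all piecewise linear paths $z,\xi$ of this form
$$ |F(z+\xi)-F(z)|\le\sum_{l\in\mathbb Z}k_l\int_l^{l+1}|\dot\xi_s|ds,\qquad k:=\sum_lk_l<\infty . $$
Then $F_t=F(\tau_tZ)$ satisfies, for $|u|\le1$ and with $C=C(\sigma,H)$,
$$ \E\Big|\sum_{i=1}^n(F_{i+u}-F_i)\Big|^2\le Ck^2n,\qquad \Var\Big(\sum_{i=1}^nF_i\Big)\le Ck^2n^{2H}. $$
\end{proposition}
\begin{proof}
We use Slepian's interpolation. Let $(U,V)$ and $(U',V')$ be independent centred Gaussian vectors with $U\sim U'$ and $V\sim V'$. If $f,g$ have coordinatewise Lipschitz constants $f_i,g_j$, then
$$ |\E f(U)g(V)-\E f(U')g(V')|\le\sum_{i,j}f_ig_j|\E U_iV_j-\E U_i'V_j'| . $$
This follows by differentiating along $\sqrt s(U,V)+\sqrt{1-s}(U',V')$ and integrating by parts.

Put $\Gamma(t)=\sigma^2H(2H-1)|t|^{2H-2}$ and $r(t)=\Cov(F_t,F_0)$. We apply the inequality to the increments of $\tau_tZ$ and $Z$ on the grid, and let $N\to\infty$. This bounds $|r(t)-r(t')|$ by
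$$ \sum_{l,l'}k_lk_{l'}\int_l^{l+1}\!\!\int_{l'}^{l'+1}|\Gamma(t+s-s')-\Gamma(t'+s-s')|\,ds'ds . $$
Hence $\sum_{i\in\mathbb Z}|r(i)-r(i\pm u)|\le k^2\|\Gamma-\Gamma(\cdot\pm u)\|_{L^1(\R)}\le Ck^2$, and the first bound follows. Comparison with two independent paths gives in the same way $\sum_{|i|<n}|r(i)|\le k^2\sup_v\int_v^{v+2n}\Gamma\le Ck^2n^{2H-1}$.
\end{proof}

\section{The identification of the drift}

For a function $m$ put
$$ \Lambda_\eps m=\eps^{-2}\big(m(2\eps)-2m(\eps)+2m(-\eps)-m(-2\eps)\big). $$
This vanishes on polynomials of degree two and equals $1$ for $m(u)=u_+^2/2$.

\begin{theorem}\label{jump}
Let $Z$ be any noise, $b\in\mathcal B$, $L\in\mathcal L$ and $\Delta=L(0)-L(0-)$. For bounded $\phi\in C^3$ with $\|\phi\|<\infty$ put $m(t)=\E\phi(X_t-\Delta t_+)$. Then
\begin{equation}\label{formula}
\Delta=\lim_{\eps\downarrow0}\frac{h(\eps)-2h(0)+h(-\eps)}{\eps},\qquad
\Delta\,\E[\phi'(X_0)b'(X_0)]=\lim_{\eps\downarrow0}\Lambda_\eps m .
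\end{equation}
Suppose that $\Delta\ne0$, and that $\tilde L\in\mathcal L$, $\tilde b\in\mathcal B$ and some noise $\tilde Z$ produce the same one-dimensional distributions. Then $\tilde b'=b'$ on the support of $X_0$. If $\tilde b'=b'$ everywhere, in particular if this support is $\R$, then $\tilde L-L$ is constant.
\end{theorem}

For Brownian noise (\ref{formula}) can be derived from It\^o's formula. The theorem says that no stationary noise, however it is correlated with the state, contributes to these limits.

\begin{proof}
By (\ref{key}), $X_u$ has the law of $X_0+D^u_0(b,X)$. We insert (\ref{second}) and note that $\rho(u)=L'(0)u^2/2+o(u^2)$ and $\E\omega_X(|u|)\to0$. This gives
\begin{align*}
h(u)&=h(0)+\Delta u_++u\E q_1+O(u^2),\\
m(u)&=P(u)+\tfrac12\Delta\E[\phi'(X_0)b'(X_0)]u_+^2+o(u^2),
\end{align*}
with a polynomial $P$ of degree at most two. Both formulas follow. Applied to the two models, they show that $\tilde L$ has the same jump at $0$ and that $\E[\phi'(X_0)(b'-\tilde b')(X_0)]=0$ for all $\phi'\in C_c^\infty$. The last claim follows from $h'(t)=L(t)+\E b(X_t)+\E Z_1$.
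\end{proof}

In the next theorem the competing noise is still arbitrary. Identities between functions of $t$ are understood almost everywhere.

\begin{theorem}\label{frac}
Let $Z$ be fractional, $b\in\mathcal B$, and let $L$ be bounded, $\nu$-periodic and nonconstant. Suppose that a bounded $\nu$-periodic $\tilde L$, a drift $\tilde b\in\mathcal B$ and some noise $\tilde Z$ produce the same law of $X$. If $b$ is not affine, then $\tilde b-b$ and $\tilde L-L$ are constant. If $b'\equiv-\alpha$, then the possible pairs are, up to constants, exactly
$$ \tilde b(x)=b(x)-\gamma x,\qquad \tilde L=L+\gamma h,\qquad\gamma>-\alpha . $$
\end{theorem}

We recall one fact on fractional noise; see \cite{PT}. Let $d=H-1/2$. There is a Brownian motion $W$ such that
\begin{equation}\label{ma}
Z(\chi)=c_H\sigma\int_\R\Big(\int_0^\infty\chi(s+r)r^{d-1}dr\Big)dW_s,
\end{equation}
and $\chi\mapsto Z(\chi)$ extends continuously to $L^{1/H}(\R)$. For $\psi\in C_c^\infty$ the fractional derivative $\psi^*(s)=\int_0^\infty(\psi(s)-\psi(s+r))r^{-1-d}dr$ is smooth, bounded and integrable, and $Z(\psi^*)$ is a constant multiple of $\int\psi\,dW$. Consequently $\bigcap_t\F_t$ is trivial and
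\begin{equation}\label{innov}
\E[Z(\psi^*)\mid\F_s]=0\qquad\text{for }\psi\in C_c^\infty(s,\infty).
\end{equation}

\begin{proof}[Proof of Theorem \ref{frac}]
Put $\ell=L-\tilde L$, $g=b-\tilde b$ and
\begin{equation}\label{eta}
\eta^u_t=\ell(t+u)+g(X^u_t).
\end{equation}
The noise is a function of the solution, so $Z+\int_0^\cdot\eta^0$ has the law of $\tilde Z$. This law is invariant under $\tau_u$. By (\ref{key}), $V=Z+\int_0^\cdot\eta^u$ therefore has the law of $\tilde Z$ as well, and $X'=\Phi(\tilde L,\tilde b,V)$ has the law of $X$. It follows that
$$ Z'_t:=X'_t-X'_0-\int_0^t(L(s)+b(X'_s))ds=Z_t+\int_0^t\zeta_sds $$
has the law of $Z$, where $\zeta=\eta^u-\ell-g(X')$.

We have $X^u=\Phi(\tilde L(u+\cdot),\tilde b,V)$ and $X'=\Phi(L,b,Z')$. Applying Proposition \ref{sol} along the chain $Z,X^u,V,X',Z'$ shows that the increments of $Z'$ also generate $(\F_t)$. Thus (\ref{innov}) holds for both $Z$ and $Z'$, and both are centred. By subtraction, $\zeta$ satisfies the hypotheses of Proposition \ref{adapted} below, and so $\zeta=0$. Hence $Z'=Z$, $X'=X$ and $\eta^u=\eta^0$. Proposition \ref{rigid} now leaves only the stated pairs.

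Conversely, if $b'\equiv-\alpha$, then $X_t-h(t)=\int_{-\infty}^te^{-\alpha(t-s)}dZ_s$. So $\tilde Z=Z+\gamma\int_0^\cdot(X-h)$ is a noise, and it produces $X$ with the stated pair.
\end{proof}

\begin{proposition}\label{adapted}
Let $Z$ be fractional. Let $\zeta$ be adapted with $\zeta_{t+1}=\zeta_t\circ\tau_1$, and let it be the sum of a bounded deterministic function and a process which is $H$-H\"older in $L^2$. Suppose that $\E\zeta_t=0$ for almost all $t$, and that $\E[\int\psi^*\zeta\,dt\mid\F_s]=0$ for all $s$ and all $\psi\in C_c^\infty(s,\infty)$. Then $\zeta=0$.
\end{proposition}
\begin{proof}
Subtracting the mean, we may assume that $\zeta$ itself is $H$-H\"older in $L^2$. As $0<d<H$, the process
$$ \zeta^\sharp_t=\int_0^\infty(\zeta_t-\zeta_{t-r})r^{-1-d}dr $$
is adapted and $L^2$-continuous, and $\int\psi^*\zeta=\int\psi\zeta^\sharp$. Letting $\psi$ approach the point mass at $s$ from the right gives $\zeta_s^\sharp=0$. Since $\E\zeta_t^2$ is periodic,
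$$ 0=\int_0^1\E[\zeta_t\zeta_t^\sharp]dt=\frac12\int_0^\infty\!\!\int_0^1\E(\zeta_t-\zeta_{t-r})^2dt\;r^{-1-d}dr . $$
So $\zeta_t$ does not depend on $t$. It is then measurable with respect to $\bigcap_t\F_t$ and equals its mean.
\end{proof}

\begin{proposition}\label{rigid}
Let $Z$ be fractional and $L$ nonconstant. Let $\ell$ be bounded and periodic and $\|g\|<\infty$. Suppose that the processes (\ref{eta}) satisfy $\eta^u=\eta^0$ for every $u$. Then $g'$ is a constant $\gamma$ and $\ell+\gamma h$ is constant. If $b$ is not affine, then $\gamma=0$.
\end{proposition}
\begin{proof}
Fix $t,u$ and put $\Psi(x)=g(x_t+D_t^u(b,x))-g(x_t)$. By the hypothesis and continuity in $t$, the variable $\Psi(X)$ is almost surely a number $r(t,u)$.

Paths $\xi$ with $\dot\xi\in C_c^\infty$ are Cameron--Martin directions for $Z$. So there is a path $z$ with $\Psi(\Phi(L,b,z+\xi))=r(t,u)$ for a countable, uniformly dense set of such $\xi$. By (\ref{lip}) and (\ref{forget}) this extends to all continuous $\xi$ which are constant near $-\infty$ and near $+\infty$. Every continuous $x$ which agrees with $\Phi(L,b,z)$ outside a compact set is of the form $\Phi(L,b,z+\xi)$ with such a $\xi$.

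Choose $x$ equal to $w$ on $[t-N,t-1/N]$ with $x_t=v$, and let $N\to\infty$. By (\ref{forget}),
$$ g(v+\delta_w(t,u))-g(v)=r(t,u)\qquad\text{for all }v,w\in\R, $$
where $\delta_w(t,u)$ is $D^u_t$ evaluated on the constant path $w$. The continuous function $\delta_w$ vanishes for $u=0$. It does not vanish identically, since $L$ is nonconstant. Its range therefore contains an interval. All its values are periods of $g'$, so $g'\equiv\gamma$.

If $\gamma\ne0$, then $\delta_w=r/\gamma$ does not depend on $w$. By (\ref{ode}), neither does $b(w+\delta)-b(w)$ for $\delta$ in the range, and so $b$ is affine. Finally, taking expectations in $\eta^u=\eta^0$ shows that $\ell+\gamma h$ is invariant under all shifts.
\end{proof}

\section{The estimator and its consistency}

Let $\vartheta=(\mu,\alpha)$ range over a compact convex set $\Theta\subset\R^p\times\R^q$, with the true value $\vartheta_0$ in its interior, and let
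$$ L_\vartheta=\varphi_0+\sum_{i=1}^p\mu_i\varphi_i,\qquad b_\vartheta=b_0+\sum_{l=1}^q\alpha_lb_l\in\mathcal B . $$
The $\varphi_i$ are known, bounded and $\nu$-periodic, and the $b_l$ are known with $\|b_l\|<\infty$. We assume that $1,\varphi_1,\dots,\varphi_p$ are linearly independent, and likewise the random variables $b_1'(X_0),\dots,b_q'(X_0)$. We write $L,b$ for the true functions and require one of the following conditions.
\begin{itemize}
\item[(J)] All $\varphi_i$ belong to $\mathcal L$, and $L$ jumps at $0$.
\item[(F)] $Z$ is fractional and $L$ is nonconstant. If $b$ is affine, then $h$ is not in the span of $1,\varphi_1,\dots,\varphi_p$.
\end{itemize}
The linear model of \cite{DFW} with seasonal indicators and a jump satisfies (J) for every noise. With both the sine and the cosine of each frequency as regressors it satisfies neither condition, and by Theorem \ref{frac} a noise model is then necessary.

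The residuals
$$ Z^\vartheta_t=X_t-X_0-\int_0^t(L_\vartheta(s)+b_\vartheta(X_s))ds $$
can be computed from the path. For the true parameter, no function of their increments has a seasonal mean. To measure this, let $(\chi_m)_{m\ge1}$ run through all step functions with compact support in $[0,\infty)$ and rational values and break points. Inserting zeros, we arrange that $\chi_m$ has support in $[0,m]$ and total variation at most $m$. For integers $j\ne0$ put
\begin{gather*}
e_m(t,\vartheta)=\exp\big(i(\tau_tZ^\vartheta)(\chi_m)\big),\\
M_T^{m,j}(\vartheta)=\frac1T\int_0^{(T-m)_+}e^{-2\pi ijt/\nu}e_m(t,\vartheta)dt .
\end{gather*}
The estimator $\hat\vartheta_T$ is any measurable minimizer over $\Theta$ of
\begin{equation}\label{est}
|M_T(\vartheta)|_{\mathcal H}^2:=\sum_{m\ge1}\sum_{j\ne0}2^{-m-|j|}|M_T^{m,j}(\vartheta)|^2 .
\end{equation}
Here $\mathcal H$ is the corresponding weighted sequence space, regarded as a real Hilbert space. Adding a constant to $\varphi_0$ does not change (\ref{est}), so the overall level need not be known.

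\begin{theorem}\label{consistent}
In the model of this section, assume {\rm(J)} or {\rm(F)}, and let the law of $Z$ be ergodic under $\tau_\nu$. Then $\hat\vartheta_T\to\vartheta_0$ in probability. Moreover there is a bounded linear map $S:\mathcal H\to\R^{p+q}$ with
\begin{equation}\label{linear}
\hat\vartheta_T-\vartheta_0=SM_T(\vartheta_0)+o_P(|M_T(\vartheta_0)|_{\mathcal H}).
\end{equation}
\end{theorem}
\begin{proof}
We have $|e_m|=1$ and $|\nabla_\vartheta e_m(t,\vartheta)|\le Cm\int_t^{t+m}(1+|X_s|)ds$. We apply the ergodic theorem in $C(\Theta)$ to each coordinate and control the tails by these bounds. This shows that $M_T$ and $\nabla M_T$ converge in probability, uniformly on $\Theta$, to $M$ and $\nabla M$, where $M$ is continuously differentiable and
$$ M^{m,j}(\vartheta)=\int_0^1e^{-2\pi ijt}\E e_m(t,\vartheta)dt . $$
Clearly $M(\vartheta_0)=0$. If $M(\vartheta)=0$, all the continuous periodic functions $\E e_m(\cdot,\vartheta)$ are constant. Then $Z^\vartheta$ is a noise and $X=\Phi(L_\vartheta,b_\vartheta,Z^\vartheta)$. By Theorem \ref{jump} or Theorem \ref{frac}, $\vartheta=\vartheta_0$. Consistency follows by compactness.

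With probability tending to one, $\nabla M_T(\hat\vartheta_T)^*M_T(\hat\vartheta_T)=0$. With $G=\nabla M(\vartheta_0)$ we also have
$$ M_T(\hat\vartheta_T)=M_T(\vartheta_0)+(G+o_P(1))(\hat\vartheta_T-\vartheta_0). $$
By the next proposition, (\ref{linear}) holds with $S=-(G^*G)^{-1}G^*$.
\end{proof}

\begin{proposition}
Under {\rm(J)} or {\rm(F)} the map $G$ is injective.
\end{proposition}
\begin{proof}
Let $(\mu,\alpha)$ be in its kernel. Put $\ell=\sum\mu_i\varphi_i$ and $g=\sum\alpha_lb_l$, and define $\eta^u$ by (\ref{eta}). By (\ref{key}), the derivative of $\E e_m(u,\cdot)$ at $\vartheta_0$ in this direction is $-i\E[e^{iZ(\chi_m)}\int\chi_m\eta^u]$. This continuous periodic function of $u$ must be constant. Thus
$$ \E\Big[e^{iZ(\chi)}\int\chi\zeta\Big]=0 $$
for $\chi=\chi_m$ and every linear combination $\zeta$ of the bounded processes $\eta^u-\eta^0$. By periodicity and approximation this holds for every $\chi$ of compact support and bounded variation. Replacing $\chi$ by $\chi+r\bar\chi$ and differentiating at $r=0$, we get
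\begin{equation}\label{star}
\E\Big[e^{iZ(\chi)}\int\bar\chi\zeta\Big]=-i\,\E\Big[e^{iZ(\chi)}Z(\bar\chi)\int\chi\zeta\Big].
\end{equation}
The choice $\chi=0$ gives $\E\zeta_t=0$ for almost all $t$.

Assume (J). Take $\zeta=\eta^\eps+\eta^{-\eps}-2\eta^0$, $\chi\in C_c^\infty$ and $\bar\chi=1_{[-\eps,\eps]}$. If $L$ has jumps $\Delta_k$ at the times $t_k$, then (\ref{first}) yields
$$ \zeta_t=\ell(t+\eps)+\ell(t-\eps)-2\ell(t)+g'(X_t)\sum_k\Delta_k(\eps-|t-t_k|)_++O(\eps^2), $$
with a deterministic error bound. Hence $\int\chi\zeta=O(\eps^2)$. Since $\E|Z_\eps-Z_{-\eps}|\to0$, the right side of (\ref{star}) is $o(\eps^2)$. A jump of $\ell$ at $0$ contributes nothing to $\int\bar\chi\zeta$, and its $C^1$ part contributes $o(\eps^2)$. So $\eps^{-2}\int\bar\chi\zeta\to\Delta g'(X_0)$ boundedly. We conclude that $\E[e^{iZ(\chi)}g'(X_0)]=0$ for all $\chi\in C_c^\infty$. Therefore $g'(X_0)=0$ and $\alpha=0$. Now $\E(\eta^u_t-\eta^0_t)=0$ shows that $\ell$ is constant, so $\mu=0$.

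Assume (F). Take $\zeta=\eta^u-\eta^0$ and $\chi$ supported in $(-\infty,s)$. Let $\bar\chi$ run through truncations of $\psi^*$, where $\psi\in C_c^\infty(s,\infty)$. In the limit the right side of (\ref{star}) vanishes by (\ref{innov}). Thus $\E[\int\psi^*\zeta\mid\F_s]=0$. Propositions \ref{adapted} and \ref{rigid}, together with (F), show that $g$ and $\ell$ are constant.
\end{proof}

\section{The rate and the asymptotic normality of the estimator}

We call a noise \emph{ergodic} if its law is ergodic under the flow $(\tau_t)$, and \emph{regular} if $\bigcap_t\F_t$ is trivial. A regular noise is ergodic under every $\tau_\nu$.

\begin{theorem}\label{normal}
For every ergodic noise $Z$ there is a Lebesgue null set $\mathcal N\subset(0,\infty)$, depending only on the law of $Z$, such that the following holds for every model of Section 4 which has period $\nu\notin\mathcal N$ and satisfies {\rm(J)} or {\rm(F)}.
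\begin{itemize}
\item[(i)] $\sqrt T(\hat\vartheta_T-\vartheta_0)$ is bounded in probability.
\item[(ii)] If $Z$ is regular, $\sqrt T(\hat\vartheta_T-\vartheta_0)$ converges to a centred normal law.
\end{itemize}
For fractional noise, both statements hold with $\mathcal N=\emptyset$.
\end{theorem}

We compare this with the earlier results before turning to the proof. The rate does not depend on $H$, and there is no threshold at $H=3/4$. It cannot be improved in general, since it is already optimal for Brownian noise of known law. The slow rate $T^{1-H}$ of \cite{DFW} does not appear because (\ref{est}) uses only nonzero seasonal frequencies. Under (J), part (ii) also covers Rosenblatt noise, which is regular. Some periods have to be excluded: from one path, a periodic component of the noise with period $\nu$ cannot be separated from $L$.

\begin{proof}
For an ergodic flow, $\tau_\nu$ is ergodic for all but countably many $\nu$. We put these into $\mathcal N$, together with the exceptional periods of the two propositions below. By Proposition \ref{bound}, $T\E|M_T(\vartheta_0)|^2_{\mathcal H}$ is bounded, and the contribution of large $m+|j|$ is small uniformly in $T$. For regular noise, Proposition \ref{clt} then shows that $\sqrt TM_T(\vartheta_0)$ converges to a centred Gaussian element of $\mathcal H$. Now apply (\ref{linear}).
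\end{proof}

At $\vartheta_0$, the process $e_m(t)=\exp(i(\tau_tZ)(\chi_m))$ is stationary and depends only on the noise. In the two proofs below we integrate over $[0,T]$, which changes $M_T^{m,j}$ by at most $m/T$. Since $T=n\nu$, we may also centre $e_m$.

\begin{proposition}\label{bound}
For every noise and almost every $\nu$ there is a constant $C$ with $T\E|M_T^{m,j}(\vartheta_0)|^2\le Cm^4j^2$ for all $T,m,j$. For fractional noise this holds for every $\nu$.
\end{proposition}
\begin{proof}
Let $\varrho_m$ be the spectral measure of $e_m$, which has mass at most one. Let $\varrho_m^*$ be its Hardy--Littlewood maximal function and $K_T$ the Fej\'er kernel. With $\lambda=2\pi/\nu$,
$$ T\E|M_T^{m,j}|^2=2\pi(K_T*\varrho_m)(j\lambda)\le C\varrho_m^*(j\lambda). $$
By the weak type inequality, $\varrho_m^*$ is finite almost everywhere, and the set of $\lambda$ with $\varrho_m^*(j\lambda)>m^2j^2$ has measure at most $Cm^{-2}|j|^{-3}$. The Borel--Cantelli lemma gives the first claim. For fractional noise and $\nu=1$ write
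$$ nM_T^{m,j}=\int_0^1e^{-2\pi iju}\sum_{l=0}^{n-1}\big(e_m(l+u)-e_m(l)\big)du $$
and apply Proposition \ref{contrast} with $k\le m^2$.
\end{proof}

The next argument is a continuous time form of the martingale approximation of Peligrad and Wu \cite{PW}.

\begin{proposition}\label{clt}
For regular noise and almost every $\nu$, every finite family of the variables $\sqrt TM_T^{m,j}(\vartheta_0)$ converges jointly to a centred normal law. For fractional noise this holds for every $\nu$.
\end{proposition}
\begin{proof}
The shifts form a strongly continuous unitary group on the centred square integrable functionals of $Z$. The subspaces of $\F_t$-measurable functionals increase with $t$, and have zero intersection and dense union. By the translation representation theorem \cite[Chapter II]{LP}, the space is unitarily equivalent to $L^2(\R;\mathcal K)$ for some Hilbert space $\mathcal K$. Under this equivalence, composition with $\tau_t$ becomes $f\mapsto f(\cdot-t)$, and $\F_t$-measurability means support in $(-\infty,t]$.

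Let $f$ represent the centred variable $e_m(0)$, and let $\hat f(v)=\int e^{ivs}f(s)ds$. Put $\lambda=2\pi j/\nu$ and $w_T(t)=e^{-i\lambda t}1_{[0,T]}(t)$. Then $TM_T^{m,j}$ is represented by $f*w_T$, and
$$ \|f*w_T-\hat f(\lambda)w_T\|_{L^2}^2=T\int K_T(v-\lambda)|\hat f(v)-\hat f(\lambda)|_{\mathcal K}^2dv . $$
This is $o(T)$ if $\lambda$ is an $L^2$-Lebesgue point of $\hat f$. For almost every $\nu$ that is the case for all $m,j$. The function $\hat f(\lambda)w_T$ represents $\sum_{l<n}Y\circ\tau_{l\nu}$, where $Y$ is $\F_\nu$-measurable and $\E[Y\mid\F_0]=0$. The claim follows from the central limit theorem for stationary ergodic square integrable martingale differences and the Cram\'er--Wold device.

For fractional noise we use the filtration of $W$ and show that $\hat f$ is continuous off the origin. By (\ref{ma}), $Z(\chi_m)=\int\kappa\,dW$, where $\kappa$ is bounded and vanishes for $s>m$. As $s\to-\infty$, we have $\kappa(s)=O(|s|^{H-3/2})$ and $\kappa'(s)=O(|s|^{H-5/2})$. The translation representation is now It\^o's representation with $\mathcal K=L^2(\F_0^W)$, and
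$$ f(s)=i\kappa(s)\exp\Big(i\int_{-\infty}^0\kappa(s+r)dW_r-\frac12\int_s^\infty\kappa^2\Big). $$
Thus, as $s\to-\infty$, we have $f(s)\to0$ and
$$ |f'(s)|_{\mathcal K}=O\big(|s|^{H-5/2}+|s|^{2H-7/2}+|s|^{3H-9/2}\big). $$
This is integrable at $-\infty$ for every $H<1$. Integration by parts shows that $\hat f$ is continuous on $\R\setminus\{0\}$.
\end{proof}

\section{The nonparametric estimator}

Now let $\nu=1$ and let $L\in\mathcal L$ be known, with a jump $\Delta\ne0$ at $0$. Fix an integer $\beta\ge3$ and a compact interval $K$ of positive length. Let $\mathcal C_\beta$ consist of all $c\in C^{\beta+1}$ with $c'\le-a$, with $|c^{(k)}|\le R$ for $1\le k\le\beta+1$, and with $c''=0$ outside $K$.

Given a candidate $c$, equation (\ref{ode}) predicts how the observed path would have looked in another season. Let $\bar X_t=X_{t\vee0}$ and put
$$ P^c_u=\frac1n\sum_{k=1}^{n-1}\delta_{X_k+D_k^u(c,\bar X)},\qquad P_u=\frac1n\sum_{k=1}^{n-1}\delta_{X_{k+u}} . $$
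We compare the prediction with the data through Fourier transforms,
$$ Q_n(c)^2=\int_{-1}^1\int_\R\frac{|\widehat{P^c_u}(\lambda)-\widehat{P_u}(\lambda)|^2}{\lambda^2(1+\lambda^2)^2}\,d\lambda\,du . $$
Let $\hat b_n\in\mathcal C_\beta$ be measurable with $Q_n(\hat b_n)\le\inf_{\mathcal C_\beta}Q_n+1/n$.

\begin{theorem}\label{nonpar}
In this setting let $b\in\mathcal C_\beta$. For every noise which is ergodic under $\tau_1$ and for which the support of $X_0$ contains $K$, we have $\|\hat b_n'-b'\|_\infty\to0$ in probability. If $Z$ is fractional and $\beta>2/(1-H)$, then
$$ \|\hat b_n'-b'\|_\infty=O_P\big(n^{-\beta/(2\beta+56)}\big). $$
\end{theorem}

We do not claim that the exponent is optimal. It shows that the rate approaches $n^{-1/2}$ for smooth drifts, although the estimator uses nothing about the noise.

\begin{proof}
Put $g=\hat b_n-b$ and $s=\|g'\|_\infty$, and note that this supremum is attained in $K$. Let $\bar\omega_n(\eps)=n^{-1}\sum_{k=1}^{n-1}\omega_{\bar X_{k+\cdot}}(\eps)$. By Proposition \ref{stable} below, for all $\eps\le\eps_0$,
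\begin{equation}\label{basic}
\frac1n\sum_{X_k\in K}g'(X_k)^2\le C\|g\|\eps^{-5/2}\big(Q_n(b)+n^{-1}\big)+C\|g\|^2\bar\omega_n(\eps).
\end{equation}
By (\ref{forget}), $X_k+D_k^u(b,\bar X)=X_k^u+O(e^{-ak})$. With $F^u(z)=\Phi(L(u+\cdot),b,z)_0$ we have $X_k^u=F^u(\tau_kZ)$ and $X_{k+u}=F^u(\tau_{k+u}Z)$.

In the first case the ergodic theorem gives $\widehat{P^b_u}(\lambda)-\widehat{P_u}(\lambda)\to0$ almost surely for all $u,\lambda$. After division by $|\lambda|$, this difference is at most a constant plus the average oscillation of $X$ on the intervals $[k-1,k+1]$, which is almost surely bounded. Hence $Q_n(b)\to0$. Also $\E\bar\omega_n(\eps)\le\E\omega_X(\eps)\to0$ as $\eps\to0$, and $\|g\|\le2R$. So the left side of (\ref{basic}) tends to zero in probability. Since $|g''|\le2R$ and every subinterval of $K$ has positive limiting frequency, $s\to0$ in probability.

Now let $Z$ be fractional. By (\ref{lip}), Proposition \ref{contrast} applies to $\lambda^{-1}e^{i\lambda F^u}$, with $\sum k_l$ bounded uniformly in $\lambda$ and $u$. Thus $Q_n(b)=O_P(n^{-1/2})$. The H\"older seminorms of $X$ give $\bar\omega_n(\eps)\le V_n\eps^{1/2}$ for all $\eps\le1$, where $1\le V_n=O_P(1)$.

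Next, $\mathbb P(X_0\in I)\ge c|I|$ for all intervals $I\subset K$. To see this, write $Z=N\xi+Z^\perp$, where $N=-B^H_{-1}$, $\xi_t=\E[NZ_t]$ and $Z^\perp$ is independent of $N$. The derivative $\dot\xi$ is positive and bounded. By (\ref{lip}), for fixed $Z^\perp$ the variable $X_0$ is an increasing bi-Lipschitz function of $N$, with deterministic constants. This proves the bound.

Fix $c_0>0$ and put $\delta=c_0n^{-1/(2\beta)}$. Divide $K$ into cells of length between $\delta/4$ and $\delta/3$, and place a tent function of height one on each. Its average over the $X_k$ has mean at least $c\delta$. By Proposition \ref{contrast} its variance is at most $C\delta^{-2}n^{2H-2}$. Since $\delta^{-5}n^{2H-2}\to0$, Chebyshev's inequality and a union bound show the following. With probability tending to one, every interval $I\subset K$ with $|I|\ge\delta$ contains at least $cn|I|$ of the $X_k$.

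We work on this event and may assume $s\ge n^{-1/2}$. The Landau--Kolmogorov inequalities give $\|g''\|_\infty\le Cs^{1-1/\beta}$ and $\|g\|\le Cs^{1-2/\beta}$. For small $c_0$ it follows that $|g'|\ge s/2$ on a subinterval of $K$ of length $c_0s^{1/\beta}\ge\delta$. Hence (\ref{basic}) becomes
$$ s^{2+1/\beta}\le Cs^{1-2/\beta}\eps^{-5/2}\big(Q_n(b)+n^{-1}\big)+Cs^{2-4/\beta}V_n\eps^{1/2}. $$
Take $\eps=c_1V_n^{-2}s^{10/\beta}$, with $c_1$ so small that $\eps\le\eps_0$ and the last term is at most half of the left side. Then $s^{1+28/\beta}\le CV_n^5(Q_n(b)+n^{-1})=O_P(n^{-1/2})$.
\end{proof}

\begin{proposition}\label{stable}
There are $C$ and $\eps_0>0$, depending only on $a,R,L,K$, such that for every observed path, all $b,c\in\mathcal C_\beta$ and all $\eps\le\eps_0$, the difference $g=c-b$ satisfies
$$ \frac1n\sum_{\substack{1\le k<n\\X_k\in K}}g'(X_k)^2\le C\|g\|\eps^{-5/2}\big(Q_n(b)+Q_n(c)\big)+C\|g\|^2\bar\omega_n(\eps). $$
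\end{proposition}
\begin{proof}
Fix $w\in C_c^\infty$ with $w\ge1_K$, and choose $\phi$ with $\phi'=wg'$. Both $\|\phi\|$ and the Sobolev norm $\|\phi'\|_{H^2}$ are at most $C\|g\|$. Put
$$ m(u)=\int\phi(y-\Delta u_+)\,(P^c_u-P^b_u)(dy). $$
By Plancherel's theorem, $\|m\|_{L^2[-1,1]}\le C\|g\|(Q_n(b)+Q_n(c))$.

We apply (\ref{second}) to $x=\bar X_{k+\cdot}$ with both drifts. The $k$th summand of $nm(u)$ is the product of
$$ D_k^u(c,\bar X)-D_k^u(b,\bar X)=r_1u+r_2u^2+\tfrac12\Delta g'(X_k)u_+^2+O(\|g\|u^2\omega_x(|u|)) $$
and a difference quotient of $\phi$, which equals $\phi'(X_k)+r_3u+O(\|g\|u^2)$. The coefficients $r_i$ are $O(\|g\|)$ and do not depend on $u$. Since $\Lambda$ annihilates polynomials of degree two, we obtain for $\eps'\le\eps/2$
$$ \Lambda_{\eps'}m=\frac\Delta n\sum_{k=1}^{n-1}w(X_k)g'(X_k)^2+O(\|g\|^2\bar\omega_n(\eps)). $$
By the Cauchy--Schwarz inequality, the average of $|\Lambda_{\eps'}m|$ over $\eps'\in[\eps/4,\eps/2]$ is at most $C\eps^{-5/2}\|m\|_{L^2[-1,1]}$. This proves the claim.
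\end{proof}

\end{document}
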